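# On Exposure-Fair Epsilon Nets: Exactly Uniform Answers at the Hereditary Net Size

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\varepsilon$-net lets a database answer every large range query with a stored tuple. Existing fair $\varepsilon$-nets balance demographic groups in the stored set, which does not determine who is returned for a given query. We study *exposure-fair* $\varepsilon$-nets. These random summaries always answer a range that holds an $\varepsilon$ fraction of the data, and they read only the stored points in that range. For every such range fixed in advance, the answer is exactly uniform over all of its points.

We prove that this guarantee costs a constant factor over the *hereditary* size of ordinary nets. Suppose that every subset of the data has a $\delta$-net of size at most $\Lambda/\delta$, for all $\delta\ge\varepsilon$. Then there is an exposure-fair $\varepsilon$-net of expected size $O(\Lambda/\varepsilon)$. It can be built in expected polynomial time from $\Lambda$ and the list of ranges. This gives the optimal bounds $O(1/\varepsilon)$ for disks and $O(\frac1\varepsilon\log\log\frac1\varepsilon)$ for axis-parallel rectangles.

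Our main tool shows that, in every range space, hereditarily small nets imply small relative approximations. We construct a random weighted set of $O(\frac{\Lambda}{\varepsilon\eta^2}\log^3\frac1\eta)$ points that is unbiased at every point and always has relative error at most $\eta$ on all large ranges. We also obtain a constant-factor approximation for exposure-fair hitting set with disks.

## 1 Introduction

### 1.1 Motivation

Dehghankar, Sintos, and Asudeh [1] introduced fair $\varepsilon$-nets with interactive maps in mind. A map displays businesses taken from a small summary, so a skewed summary deprives some groups of exposure. Their remedy is *demographic parity*: the summary must contain the groups in the same proportions as the data.

For VC dimension $d$, under assumptions on the group sizes, they obtain such nets at about the classical size $O(\frac d\varepsilon\log\frac1\varepsilon)$. Their faster algorithm loses a further logarithmic factor in the number of groups. Zhou, Zhao, Cai, and Zhang [2] removed that factor.

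Exposure, however, is a property of the answers, and parity of the summary does not control it.

**Example 1 (Part 1).** *Place $n$ restaurants along a road, colored red and blue alternately, and let the ranges be intervals. Store evenly spaced red points in the western half and equally many evenly spaced blue points in the eastern half. With $O(1/\varepsilon)$ points, this is an $\varepsilon$-net that satisfies demographic parity. Yet every western query returns a red point, although half of its matches are blue.*

The direct requirement is that all matches of a query be equally likely to be returned. Then every group receives its share of every query in expectation, even if the groups overlap or are unknown.

**Example 1 (Part 2).** *Order the points uniformly at random, store the shortest prefix that is an $\varepsilon$-net, and answer a query with its first point. This is min-wise sampling [13]. The answers are exactly uniform, but the expected length of the prefix is $\Theta(\frac1\varepsilon\log\frac1\varepsilon)$ for large $n$.*

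Removing this logarithm has been a central achievement of the theory of $\varepsilon$-nets [5, 6, 7]. The smaller nets place points deliberately in regions that a sample would miss, and this biases the answers. We ask whether these savings can be kept when no bias is allowed.

### 1.2 Technical Contributions

We show that they can be kept in every range space, provided that they hold for all subsets of the data. Let $\Lambda=\Lambda(\varepsilon)$ be the least positive integer such that every subset has a $\delta$-net of size at most $\Lambda/\delta$ for all $\delta\in[\varepsilon,1]$.

**Exposure-fair nets (Theorem 9).** We construct a summary of expected size $O(\Lambda/\varepsilon)$ whose answers to large ranges are exactly uniform. Any other fixed distribution on the points may replace the uniform one. The query procedure never fails on a large range, and it does not need to know how many points the range contains. The hereditary sizes of ordinary and exposure-fair nets therefore agree up to an absolute constant (Corollary 10).

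**Unbiased relative approximations (Theorem 7).** To estimate all large ranges with relative error $\eta$, the general sampling bound uses $O(\frac{d\log(1/\varepsilon)}{\varepsilon\eta^2})$ points [9, 10]. Ezra [11] improved this for spaces with few small ranges. She noted that the improved net bounds did not by themselves guarantee bounded relative error. We show that hereditary net bounds always do. With weighted points, the factor $d\log\frac1\varepsilon$ can be replaced by $\Lambda\log^3\frac1\eta$, and the weights can be made exactly unbiased.

**Exposure-fair hitting sets (Theorem 12).** When every range must be answered, whatever its size, we obtain approximation ratio $O(1)$ for disks and $O(\log\log\mathsf{OPT})$ for rectangles, in expected size.

| Ranges | Parity nets [1, 2]; random prefix | Exposure-fair nets (expected size) | Worst-case lower bound without fairness |
|---|---|---|---|
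| Disks; halfspaces in $\mathbb R^2$, $\mathbb R^3$ | $O(\frac1\varepsilon\log\frac1\varepsilon)$ | $O(\frac1\varepsilon)$ | $\Omega(\frac1\varepsilon)$ |
| Axis-parallel boxes in $\mathbb R^2$, $\mathbb R^3$ | $O(\frac1\varepsilon\log\frac1\varepsilon)$ | $O(\frac1\varepsilon\log\log\frac1\varepsilon)$ | $\Omega(\frac1\varepsilon\log\log\frac1\varepsilon)$ [8] |

*Table 1: Two consequences of Theorem 9.*

Our fairness guarantee is over the random construction, for queries chosen independently of it. This is unavoidable, since a fixed small set cannot return every point. We place no constraint on the group proportions in the stored set.

### 1.3 Paper Organization

Section 2 defines the problems, and Section 3 collects the tools. Section 4 constructs unbiased relative approximations. Section 5 turns them into exposure-fair nets, and Section 6 treats hitting sets. Section 7 discusses related work and applications.

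## 2 Preliminaries

### 2.1 Notations

*Range spaces.* A range space $(X,\mathcal R)$ has $n$ points and $m$ ranges, each a subset of $X$. The *trace* of a range $R$ on $Y\subseteq X$ is $R\cap Y$. A set is *shattered* if all its subsets are traces. The *VC dimension* is the largest size of a shattered set.

*Weights.* A weight function is a map $x:X\to\mathbb R_{\ge0}$. We write $x(Y)=\sum_{p\in Y}x(p)$ for a set $Y$ and $x(f)=\sum_p x(p)f(p)$ for a function $f$. Inequalities between weight functions are pointwise.

If $x(X)=T$, an *$s$-sample* of $x$ consists of $s$ independent draws from $x/T$, each carrying weight $T/s$. We regard it as a weight function, whose expectation is $x$.

### 2.2 Definitions

**Definition 1 ($\delta$-net).** A set $N\subseteq Y$ is a $\delta$-net of a nonempty set $Y\subseteq X$ if it meets every range $R$ with $|R\cap Y|\ge\delta|Y|$.

**Definition 2 (Hereditary net constant).** $\Lambda(\varepsilon)$ is the least positive integer $\Lambda$ such that every nonempty $Y\subseteq X$ has a $\delta$-net of size at most $\Lambda/\delta$ for every $\delta\in[\varepsilon,1]$.

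**Definition 3 (Unbiased $\eta$-approximation).** A random weight function $w$ is an unbiased $\eta$-approximation of $x$ if $\mathbb E\,w(p)=x(p)$ for every point $p$ and, in every outcome,
$$|w(R)-x(R)|\le\eta\max\{1,x(R)\}\qquad\text{for all }R\in\mathcal R.$$

Let $\mu$ be a probability distribution and $x=\mu/\varepsilon$. Then $\varepsilon w$ is a weighted relative $(\varepsilon,\eta)$-approximation of $\mu$ in the sense of [10].

### 2.3 Problems

A *summary* consists of a random set $N\subseteq X$ with labels on its points, together with a randomized query procedure. For a query $R$, the only input to the procedure is $N\cap R$ with its labels. The summary *serves $R$ exactly* for a distribution $\mu$ if the procedure always returns a point of $N\cap R$ and
$$\Pr[\text{the answer is }p]=\frac{\mu(p)}{\mu(R)}\qquad\text{for all }p\in R.$$
The probability is over both the construction and the query procedure.

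**Definition 4 (Exposure-fair $\varepsilon$-net).** This is a summary that serves exactly every range with $\mu(R)\ge\varepsilon$.

**Definition 5 (Exposure-fair hitting set).** This is a summary that serves every range exactly. Here we assume that $\mu$ is positive and that all ranges are nonempty.

In both problems the goal is to minimize $\mathbb E|N|$. Our upper bounds also count the numbers stored in the labels.

### 2.4 Fairness

Suppose that $\mu$ is uniform and $R$ is served exactly. Then any group $X_c\subseteq X$ supplies the answer with probability $|R\cap X_c|/|R|$. This is demographic parity within each query.

Custom ratios $\tau_c$ for a partition into groups are expressed by setting $\mu(p)=\tau_c/|X_c|$ for $p\in X_c$. Both the size of a range and the shares within it are then measured by $\mu$.

## 3 Background

*Sizes of nets.* The following bounds hold for every finite point set, and hence for all its subsets.

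- For VC dimension $d\ge1$, we have $\Lambda(\varepsilon)=O(d\log\frac1\varepsilon)$ [3, 4].
- For disks, and for halfspaces in $\mathbb R^2$ and $\mathbb R^3$, we have $\Lambda(\varepsilon)=O(1)$ [5, 6].
- For axis-parallel boxes in $\mathbb R^2$ and $\mathbb R^3$, we have $\Lambda(\varepsilon)=O(\log\log\frac1\varepsilon)$ as $\varepsilon\to0$ [7].

*Assumptions.* Throughout, $\varepsilon,\eta\in(0,\frac12]$ and $\Lambda=\Lambda(\varepsilon)$. Any integer upper bound on $\Lambda(\varepsilon)$ that is at most $n$ may be used instead. The algorithms receive $\Lambda$ and the list of ranges. We count an arithmetic operation, or a coin toss with a given bias, as one step.

*Unions of ranges.* The hypothesis on nets enters our proofs only through the next lemma. This link between nets and unions appears in the work of Csikós, Mustafa, and Kupavskii [14].

**Lemma 1.** *For an integer $0\le k\le\frac1{2\varepsilon}$, the unions of at most $k$ ranges have VC dimension at most $4\Lambda k$.*

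*Proof.* The case $k=0$ is trivial. Suppose that these unions shatter a set $Y$ with $|Y|>4\Lambda k$. Take a $\frac1{2k}$-net $N$ of $Y$ with $|N|\le2\Lambda k$. The set $Y\setminus N$ has more than $|Y|/2$ points and is a union of at most $k$ traces. One of these traces has at least $|Y|/(2k)$ points and avoids $N$, a contradiction. ∎

*Uniform deviation.* We use the following form of the Vapnik–Chervonenkis symmetrization argument [15].

**Lemma 2.** *Let $y$ be an $s$-sample of $x$, let $r=s/x(X)$, and let $t\ge1$. Let $\mathcal G$ be a family of real functions with at most $M$ distinct restrictions to any set of at most $2s$ points. With probability at least $1-4Me^{-t}$, every $f\in\mathcal G$ satisfies*
$$|(y-x)(f)|\le6\sqrt{t\,(x+y)(f^2)/r}.$$

*Proof.* Suppose that $f$ violates the inequality, and draw an independent $s$-sample $z$. The variance of $z(f)$ is at most $x(f^2)/r$. By Chebyshev's and Markov's inequalities, with probability at least $\frac12$ we have both $|(z-x)(f)|\le2\sqrt{x(f^2)/r}$ and $z(f^2)\le4x(f^2)$. In that case
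$$|(y-z)(f)|>2\sqrt{t\,(y+z)(f^2)/r}.$$

Now fix the $2s$ draws, and exchange the $i$-th draws of $y$ and $z$ according to independent fair coins. The quantity $(y-z)(f)$ becomes a sum with random signs whose squared coefficients total at most $2(y+z)(f^2)/r$. By Hoeffding's inequality, the displayed event has probability at most $2e^{-t}$ for each of the $M$ restrictions. ∎

## 4 Unbiased Relative Approximations

A random sample of the size we want is too small to be accurate on all ranges. We first show that it becomes accurate once a small part of the weight is set aside. We then cancel the bias that this introduces and recurse on the remaining weight.

### 4.1 Repairing a Random Sample

Let $x$ have total weight $T\in[1,1/\varepsilon]$, and write $W(R)=\max\{1,x(R)\}$. Let $\alpha=2^{-J}$ be the largest power of two not exceeding $\eta/1000$, so that $J\ge11$. For a large absolute constant $C$, set
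$$s=\lceil C\Lambda TJ^3\alpha^{-2}\rceil,\qquad r=s/T.$$
Define two functions on the real line:
$$\psi(t)=\min\{1,\max\{0,1-t\}\},\qquad h(t)=\min\{1,\max\{-1,t\}\}.$$

*Algorithm (Repair).*

1. Draw an $s$-sample $y$ of $x$.
2. Start with $Z=\emptyset$. While some range has $y(R\setminus Z)>2W(R)$, replace $Z$ by $Z\cup R$. Abort if $y(Z)>T/100$. Otherwise let $\tilde y=y\mathbf 1_{X\setminus Z}$.
3. Start with the function $u=0$ on $X$ and with cost $0$. Maintain
$$y'=\tilde y\cdot\psi(u),\qquad x'=x\cdot\psi(-u).$$
While there are a range $R$ and a sign $\sigma$ with $\sigma(y'-x')(R)>\eta W(R)$, add $\sigma\alpha\mathbf 1_R$ to $u$ and add $\alpha W(R)$ to the cost. Abort as soon as the cost exceeds $T/100$.
4. Return $(y',x')$.

*Correctness and runtime analysis.* Each iteration of Step 2 adds more than $2$ to $y(Z)$, so there are fewer than $T/2$ of them. Step 3 has at most $T/\alpha$ iterations. After Step 2 we have
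$$y(Z)\ge2x(Z),\qquad\tilde y(R)\le2W(R)\quad\text{for all }R.\tag{1}$$

**Lemma 3.** *If Repair does not abort, then $0\le y'\le y$ and $0\le x'\le x$. Moreover, $y'(X)\ge0.97T$, $x'(X)\ge0.99T$, and $|(y'-x')(R)|\le\eta W(R)$ for every range.*

*Proof.* Only the two totals need an argument. We have $1-\psi(t)\le|t|$. The quantity $x(|u|)$ is at most the cost, and by (1), $\tilde y(|u|)$ is at most twice the cost. Both the cost and $y(Z)$ are at most $T/100$. ∎

To show that an abort is unlikely, we introduce test functions built from unions. Put
$$\ell=\max\{1,\lfloor T/2\rfloor\},\qquad K=4\alpha^{-9},\qquad\alpha_j=2^j\alpha,\qquad k_j=\lceil T\rceil/\alpha_j\quad(0\le j\le J).$$
Note that $\ell\le\frac1{2\varepsilon}$ and $\lceil T\rceil\le4\ell$. Let $\mathcal U_j$ consist of all functions
$$\alpha_j\sum_{\nu=1}^K(\mathbf 1_{U_\nu}-\mathbf 1_{V_\nu}),$$
where each $U_\nu$ and $V_\nu$ is a union of at most $\ell$ ranges, and at most $k_j$ ranges are used in total, counted with repetition. Set $\mathcal U_{J+1}=\{0\}$ and
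$$\mathcal G_j=\{h(v)-h(v'):v\in\mathcal U_j,\ v'\in\mathcal U_{j+1}\}.$$

**Lemma 4.** *If $C$ is large enough, then with probability at least $9/10$, for all $0\le j\le J$ and all $f\in\mathcal G_j$,*
$$|(y-x)(f)|\le\frac\alpha J\sqrt{\frac{T\,(x+y)(f^2)}{\alpha_j}}.\tag{2}$$

*Proof.* We count the restrictions of $\mathcal U_j$ to $2s$ points. There are at most $(2K+1)^{k_j}$ ways to prescribe the numbers $q_1,\dots,q_{2K}$ of ranges in the $2K$ unions. For each choice, Lemma 1 and the Sauer–Shelah lemma bound the number of restrictions by
$$\prod_{\nu=1}^{2K}\binom{2s}{\le4\Lambda q_\nu}\le\binom{4Ks}{\le4\Lambda k_j}\le\Big(e+\frac{eKr}\Lambda\Big)^{4\Lambda k_j}.$$
The last step uses $k_j\ge T$.

We have $Kr/\Lambda\le8CJ^3\alpha^{-11}$. Hence $\mathcal G_j$ has at most $\exp(c\Lambda k_jJ\ln C)$ restrictions, where $c$ is an absolute constant independent of $C\ge3$.

Apply Lemma 2 with $t_j=(c+1)\Lambda k_jJ\ln C$. The total failure probability is at most $4(J+1)e^{-J}<1/10$. Since $k_j\le2T/\alpha_j$,
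$$\frac{36t_j}r\le\frac{72(c+1)\ln C}C\cdot\frac{\alpha^2T}{J^2\alpha_j}.$$
The first factor on the right is at most $1$ for large $C$, which gives (2). ∎

The base $e+eKr/\Lambda$ in this count is bounded independently of $T$. This is why no factor $\log\frac1\varepsilon$ appears.

**Lemma 5.** *If (2) holds, then Repair does not abort.*

*Proof.* The set $Z$ is a union of at most $\ell$ ranges, so $\mathbf 1_Z\in\mathcal G_J$. By (1) and (2),
$$\tfrac12y(Z)\le(y-x)(Z)\le\tfrac\alpha J\sqrt{\tfrac32\,T\,y(Z)}.$$
Thus $y(Z)\le\alpha^2T$, and Step 2 does not abort.

Suppose that Step 3 aborts, and write $u=\alpha\sum_i\sigma_i\mathbf 1_{R_i}$ for the function at that moment. Since $W(R)\le T$, the cost lies in $(T/100,T]$. Let $\rho=x+\tilde y$. By (1), every range has $\rho(R)\le3W(R)$. Therefore
$$\sum_i\rho(R_i)\le3T/\alpha,\qquad\rho(X)\le2T.\tag{3}$$
We derive contradictory bounds on $(\tilde y-x)(h(u))$.

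*A lower bound.* Let $\Psi(t)=\int_0^t\psi$, and consider the potential
$$\Phi(u)=\tilde y(\Psi(u))+x(\Psi(-u)),$$
which starts at $0$. Because $\psi$ is $1$-Lipschitz, an iteration with range $R$ and sign $\sigma$ increases $\Phi$ by at least
$$\sigma\alpha(y'-x')(R)-\tfrac12\alpha^2\rho(R)\ge\tfrac\eta2\,\alpha W(R).$$
So $\Phi$ is at least $\eta/2$ times the cost. Since $\Psi\le h$ and $h$ is odd,
$$(\tilde y-x)(h(u))\ge\Phi(u)>\eta T/200.\tag{4}$$

*Replacing sums by unions.* Pad the list $(R_i)$ with empty sets to length $k_0$. Give each index an independent uniform color from a set of $\alpha^{-8}$ colors. Let $D$ be the set of points that lie in two members of the list with the same color.

By (3), the points that lie in more than $\alpha^{-3}$ members have $\rho$-weight at most $3\alpha^2T$. Every other point lies in $D$ with probability at most $\alpha^2$. We may therefore fix a coloring with
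$$\rho(D)\le5\alpha^2T.$$

Also divide the indices into $4/\alpha$ blocks of size at most $\ell$. Colors and blocks together define $K$ classes of indices. Outside $D$, a sum of indicators $\mathbf 1_{R_i}$ from one class equals the indicator of their union.

*Halving the list.* Let $I_0$ contain all indices. For $j<J$, pair up the elements of $I_j$, and form $I_{j+1}$ by keeping one element of each pair according to independent fair coins. Then $|I_j|=k_j$, and each index belongs to $I_j$ with probability $2^{-j}$. Put
$$u_j=\alpha_j\sum_{i\in I_j}\sigma_i\mathbf 1_{R_i}.$$
Given $I_j$, the difference $u_{j+1}-u_j$ is a sum over the pairs with independent random signs. By (3),
$$\mathbb E\,\rho\big((u_{j+1}-u_j)^2\big)\le2\alpha_j^2\,2^{-j}\sum_i\rho(R_i)\le6\alpha_jT.$$

For each class and each sign, replace the corresponding sum of indicators in $u_j$ by the indicator of their union. This gives $v_j\in\mathcal U_j$ with $v_j=u_j$ outside $D$. Set $v_{J+1}=0$ and $f_j=h(v_j)-h(v_{j+1})\in\mathcal G_j$. The function $h$ is $1$-Lipschitz and $|f_j|\le2$. Hence for $j<J$,
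$$\mathbb E\,(x+y)(f_j^2)\le6\alpha_jT+4\rho(D)+4y(Z)\le7\alpha_jT.$$
The same bound holds for $j=J$, because $|f_J|\le1$ and $\alpha_J=1$.

*An upper bound.* The sum $\sum_jf_j$ equals $h(v_0)$, which does not depend on the halving. Taking expectations in (2) and applying Jensen's inequality gives
$$|(y-x)(h(v_0))|\le(J+1)\frac\alpha J\sqrt7\,T\le3\alpha T.$$
It follows that
$$(\tilde y-x)(h(u))\le3\alpha T+y(Z)+2\rho(D)\le4\alpha T\le\eta T/250.$$
This contradicts (4). ∎

By Lemmas 4 and 5, Repair succeeds with probability at least $9/10$.

We also need Repair for totals $T\in[2\eta,1)$. In that case we run it on $x/T$ with parameter $\eta/T$ and multiply all weights by $T$. Lemma 3 and the success probability are unchanged. In both cases the sample size is $O(\Lambda T\eta^{-2}\log^3\frac1\eta)$.

### 4.2 Removing the Bias

Repair is biased, since it reduces some weights more often than others. We run it many times, select one successful run at random, and subtract the average error of the successful runs from the remaining weight.

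*Algorithm (Split).* The input $x$ has total weight $T\in(4\eta,1/\varepsilon]$.

1. Obtain $x^\circ$ from $x$ by setting all weights below $T/(100n)$ to zero.
2. Run Repair on $x^\circ$ independently $B=\lceil300n\ln(10n)\rceil$ times. Let $y_1,\dots,y_B$ be the samples, and let $\mathcal A$ be the set of successful runs. Repeat this step until $|\mathcal A|\ge B/2$ and $\sum_iy_i\le2Bx^\circ$.
3. For $i\in\mathcal A$, let $e_i=y'_i-x'_i$, and let $\bar e$ be the average of these functions. Choose $i\in\mathcal A$ uniformly and return
$$z=\tfrac15y'_i,\qquad x^+=x-\tfrac15x'_i-\tfrac15\bar e.$$

*Correctness and runtime analysis.*

**Lemma 6.** *Split takes expected time polynomial in $n,m,T,1/\eta$, and $\mathbb E[z+x^+]=x$. In every outcome:*

1. *$z\ge0$, $x^+\ge0$, and $x^+(X)\le0.81T$;*
2. *$z$ is supported on $O(\Lambda T\eta^{-2}\log^3\frac1\eta)$ points;*
3. *$|(z+x^+-x)(R)|\le\eta\max\{1,x(R)\}$ for every range.*

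*Proof.* Let $T^\circ=x^\circ(X)$, so that $T^\circ\ge0.99T$. By Markov's inequality, $|\mathcal A|\ge B/2$ with probability at least $4/5$. Each point in the support of $x^\circ$ is drawn at least $B/(100n)$ times in expectation. By the Chernoff bound, its count exceeds twice the expectation with probability at most $1/(10n)$. Each attempt at Step 2 therefore succeeds with probability at least $7/10$, which gives the running time.

We have
$$z+x^+=x+\tfrac15(e_i-\bar e).$$
Conditioned on the outcome of Step 2, the last term has mean zero. Together with Lemma 3, the same identity gives (3). Statement (2) is the bound on the sample size.

The acceptance test ensures that $\bar e\le4x$. Since also $x'_i\le x$, we get $x^+\ge0$. Finally, Lemma 3 gives $x'_i(X)\ge0.99T^\circ$ and $\bar e(X)\ge-0.03T^\circ$. Hence $x^+(X)\le T-0.96T^\circ/5\le0.81T$. ∎

Iterating Split gives the main result of this section.

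**Theorem 7.** *Let $\varepsilon,\eta\in(0,\frac12]$, and let $x$ have total weight $T\in[1,1/\varepsilon]$. There is an unbiased $\eta$-approximation of $x$ whose support always has*
$$O\Big(\Lambda(\varepsilon)\,T\,\eta^{-2}\log^3\frac1\eta\Big)$$
*points. It can be sampled in expected time polynomial in $n,m,T,1/\eta$.*

*Proof.* Let $x_0=x$ and $\eta_j=\eta/(8(j+1)^2)$. While $x_j(X)>4\eta_j$, apply Split to $x_j$ with parameter $\eta_j$, obtaining $z_j$ and $x_{j+1}$. Once $x_j(X)\le4\eta_j$, move all of this weight to one point drawn in proportion to $x_j$, or do nothing if $x_j=0$. Let $w$ be the sum of this last weight and all the $z_j$.

Since $x_j(X)\le0.81^jT$, there are $O(\log(T/\eta))$ rounds. Each round preserves the conditional expectation, so $\mathbb Ew=x$.

Fix a range $R$, and let $W_j=\max\{1,x_j(R)\}$. Lemma 6 gives $W_{j+1}\le(1+\eta_j)W_j$. As $\sum_j\eta_j<\eta/4$, we have $W_j\le2W_0$ for all $j$. The calls to Split thus contribute an error of at most $\eta W_0/2$. The last step contributes at most $4\eta_j\le\eta/2$.

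The size of the support is at most
$$1+\sum_{j\ge0}O\Big(\Lambda\cdot0.81^jT\cdot\eta_j^{-2}\log^3\frac1{\eta_j}\Big)=O\Big(\Lambda T\eta^{-2}\log^3\frac1\eta\Big).\qquad∎$$

## 5 Exposure-Fair $\varepsilon$-nets

### 5.1 An Exact Query Procedure

Returning $p$ with probability $w(p)/w(R)$ is not exactly fair, because a ratio of unbiased estimates is usually biased. We correct this by choosing between two independent approximations with a suitably biased coin.

*Algorithm.* Let $x$ have total weight $T\in[1,1/\varepsilon]$. Draw an integer $G\ge0$ with $\Pr[G\ge g]=2^{-g}$. Store $G+3$ independent unbiased $\frac17$-approximations of $x$, named
$$a,\ b,\ w_0,\ w_1,\dots,w_G.$$
Each stored entry consists of a point, the name of its approximation, and its weight.

Given a query $R$ with $x(R)\ge1$, compute
$$Q=\frac1{w_0(R)}\sum_{g=0}^G2^g\prod_{i=1}^g\Big(1-\frac{w_i(R)}{w_0(R)}\Big),\qquad\theta=\frac{1+Q\,(a(R)-b(R))}2.$$
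With probability $\theta$, return a point of $R$ drawn in proportion to $a$. Otherwise return one drawn in proportion to $b$.

*Correctness and runtime analysis.* Every stored approximation has positive weight in $R$. The procedure can therefore read $G$, and everything else it needs, from the entries in $R$. Its running time is linear in the number of these entries.

**Lemma 8.** *If $x(R)\ge1$, then always $\theta\in[0,1]$, and each $p\in R$ is returned with probability $x(p)/x(R)$.*

*Proof.* Every stored approximation gives $R$ a weight between $\frac67x(R)$ and $\frac87x(R)$. Hence
$$|1-w_i(R)/w_0(R)|\le\tfrac13,\qquad|a(R)-b(R)|\le\tfrac13w_0(R).$$
The first bound gives $|Q|\le3/w_0(R)$. The second then gives $\theta\in[0,1]$.

By independence and the choice of $G$,
$$\mathbb E[Q\mid w_0]=\frac1{w_0(R)}\sum_{g\ge0}\Big(1-\frac{x(R)}{w_0(R)}\Big)^g=\frac1{x(R)}.$$
We may exchange the sum and the expectation because the $g$-th term in the sum defining $Q$ has absolute value at most $(2/3)^g$.

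By symmetry, $a$ and $b$ contribute equally to the probability of returning $p$. Since $Q$, $a$, and $b$ are independent, this probability is
$$\mathbb E\Big[\big(1+Qa(R)-Qb(R)\big)\frac{a(p)}{a(R)}\Big]=\mathbb E[Q]\,\mathbb E[a(p)]+\mathbb E[1-Qb(R)]\;\mathbb E\Big[\frac{a(p)}{a(R)}\Big].$$
The first term is $x(p)/x(R)$. The second vanishes, because $\mathbb E[Qb(R)]=1$. ∎

We have $\mathbb EG=1$, and each approximation has $O(\Lambda T)$ entries by Theorem 7. Taking $x=\mu/\varepsilon$ proves our main theorem.

**Theorem 9.** *For every finite range space, every probability distribution $\mu$ on its points, and every $\varepsilon\in(0,\frac12]$, there is an exposure-fair $\varepsilon$-net of expected size $O(\Lambda(\varepsilon)/\varepsilon)$. For each integer $g\ge1$, its size is $O(g\Lambda(\varepsilon)/\varepsilon)$ with probability at least $1-2^{-g}$. Given $\Lambda(\varepsilon)$ and the ranges, it can be built in expected time polynomial in $n,m,1/\varepsilon$.*

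If the query procedure is also told $\mu(R)$, it can use $Q=1/x(R)$. Then only $a$ and $b$ are needed, and the size bound holds in every outcome.

### 5.2 Optimality

Define $\Lambda^{\mathrm{fair}}(\varepsilon)$ as in Definition 2, but require an exposure-fair $\delta$-net for the uniform distribution on $Y$, of expected size at most $\Lambda^{\mathrm{fair}}/\delta$.

**Corollary 10.** *There is an absolute constant $C'$ such that, for every finite range space and every $\varepsilon\in(0,\frac12]$,*
$$\Lambda(\varepsilon)\le\Lambda^{\mathrm{fair}}(\varepsilon)\le C'\Lambda(\varepsilon).$$

*Proof.* Every outcome of an exposure-fair net is a net, and some outcome has at most the expected size. For the upper bound, apply Section 5.1 to $x=\mathbf 1_Y/(\delta|Y|)$, whose total weight is $1/\delta$. ∎

The benchmark cannot be the smallest net of $X$ alone. Take $k$ disjoint ranges of equal size and add one common point to all of them. That point is a $\frac1k$-net. An exposure-fair $\frac1k$-net must answer each range with one of its private points at least half of the time. Its expected size is therefore at least $k/2$.

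The method of Example 1 (Part 2) cannot give Theorem 9, even if it discards all points that are never returned.

**Proposition 11.** *For every integer $k\ge2$ and $\varepsilon=\frac1{2k}$, there is a planar point set with $\Lambda(\varepsilon)\le2$ for axis-parallel rectangles that has the following property. In a uniformly random order, the expected number of points that come first in some rectangle with at least $\varepsilon n$ points is at least $\frac14k\ln k$.*

*Proof.* Choose an integer $g\ge\ln k$. Let $P=\{(i,kg+1-i):1\le i\le kg\}$ and $X=P\cup(-P)$, so that $\varepsilon n=g$. A rectangle meets each of the two diagonals in consecutive points. For $Y\subseteq X$, taking every $\lceil\delta|Y|/2\rceil$-th point of $Y$ on each diagonal gives a $\delta$-net. Thus $\Lambda(\varepsilon)\le2$.

Divide $-P$ into $k$ runs of $g$ consecutive points. For any run and any $p\in P$, the bounding box of the run and $p$ contains no other point of $X$.

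Generate the order from independent exponential times of rate $1$, and let $t=(\ln k)/g\le1$. With probability $1-(1-1/k)^k\ge\frac12$, some run has no point before time $t$. In that case, each point of $P$ that arrives before $t$ comes first in a rectangle with $g+1$ points. Independently of this event, the expected number of such points of $P$ is $kg(1-e^{-t})\ge\frac12k\ln k$. ∎

## 6 Exposure-Fair Geometric Hitting Set

We now serve every range in a nonempty family $\mathcal R$, whatever its size. Let $\mathsf{OPT}$ be the optimal expected size, and put
$$S=\sum_{p\in X}\ \max_{R\ni p}\frac{\mu(p)}{\mu(R)},$$
where a point that lies in no range contributes zero. A point must be stored at least as often as any one query returns it. Hence $1\le S\le\mathsf{OPT}\le n$.

*Algorithm.* For $i\ge0$, let $X_i$ be the union of the ranges with $\mu(R)\le8\cdot2^{-i}$, and let $x_i=2^i\mu\mathbf 1_{X_i}$. For each level $i$ with $x_i(X)\ge1$, store two objects:

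- the summary of Section 5.1 for $x_i$;
- one more unbiased $\frac17$-approximation $\hat x_i$ of $x_i$.

All these objects are independent. Given $R$, find the smallest stored level with $\hat x_i(R)\ge2$, and query the summary of that level.

*Correctness and runtime analysis.* Let $i^*$ satisfy $4<2^{i^*}\mu(R)\le8$. Then $R\subseteq X_i$ for all $i\le i^*$. Level $i^*$ is stored, and $\hat x_{i^*}(R)>2$. So the procedure selects some level $i\le i^*$.

At that level $x_i(R)\ge1$, since otherwise $\hat x_i(R)\le8/7$. Also, $x_i$ is proportional to $\mu$ on $R$. The selected level is independent of the summaries, so $R$ is served exactly by Lemma 8.

For a point $p$ that lies in some range, let $m_p$ be the least measure of such a range. Then
$$\sum_ix_i(X)=\sum_p\mu(p)\sum_{i\ge0:\ 2^i\le8/m_p}2^i\le16S.$$
We may therefore use $\varepsilon=1/(16S)$ at every level and add up the expected sizes. This proves the following theorem.

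**Theorem 12.** *For a positive distribution $\mu$ and a nonempty family of nonempty ranges, there is an exposure-fair hitting set of expected size $O(\Lambda(\frac1{16S})\cdot S)$, where $S\le\mathsf{OPT}$. Given $\Lambda(\frac1{16S})$ and the ranges, it can be built in expected time polynomial in $n$, $m$, and $\log(1/\min_p\mu(p))$.*

The resulting approximation ratio is $O(1)$ for disks and for halfspaces in $\mathbb R^3$. For these ranges, the explicit sum $S$ determines $\mathsf{OPT}$ up to a constant factor. For axis-parallel rectangles the ratio is $O(\log\log(\mathsf{OPT}+4))$.

## 7 Related Work and Applications

*Fair covering.* Earlier fair versions of nets, hitting set, and set cover constrain the composition of the selected set [1, 2, 27, 28]. Our constraint concerns the answers, so approximation ratios in the two settings are not directly comparable. Quasi-uniform sampling [23, 24] bounds the probability that each point is selected, in spaces of low shallow-cell complexity. It does not prescribe the distribution of the answer to a range.

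*Fair sampling.* Independent range sampling [21] and fair near-neighbor search [22] return uniform answers and also provide independence between queries, but they store the whole dataset. Serving several prescribed distributions with few distinct units is known in statistics as the integration of surveys [26]. The quantity $S$ of Section 6 is a total sensitivity in the sense of Langberg and Schulman [25].

*Relative approximations.* The closest earlier result is Ezra's [11]. For constant relative error, it already matches the net bound for boxes in two and three dimensions. Further improvements follow from shallow packings [12]. These results assume bounds on the number of small ranges, and they can have a better dependence on $\eta$ than ours. Theorem 7 assumes only the hereditary net bound, and it adds exact unbiasedness.

*Techniques.* The potential argument in Lemma 5 follows the boosting proofs of the hard-core lemma and the dense model theorem [16, 17]. Halving the list of ranges combines Maurey's empirical method [18] with chaining. The estimate $Q$ is a standard randomly truncated series for a reciprocal [19]. The correction in Lemma 8 is related to unbiased ratio estimators in survey sampling [20]. In our setting, the worst-case accuracy from Theorem 7 is what makes $\theta$ a probability in every outcome.

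### 7.1 Applications in Data-driven Systems

**Maps.** For rectangular viewports containing at least an $\varepsilon$ fraction of the businesses, an expected $O(\frac1\varepsilon\log\log\frac1\varepsilon)$ entries give every business in view the same chance of being returned. A session of $q$ adaptive queries can use a fresh independent summary for each query. Its answers then have exactly the distribution of fresh samples from the full data.

**Neighbors and rankings.** For $k\le n/2$, a summary of expected size $O(n/k)$ returns a uniform point from any query disk that contains at least $k$ points. The same bound holds in three dimensions for queries that ask for a tuple whose linear score exceeds a given threshold, provided that at least $k$ tuples qualify.

**Aggregates.** Theorem 7 estimates all large range counts with guaranteed relative error. It also gives an unbiased estimate of any sum over any group, including groups specified after the summary is built, as long as they are chosen independently of it.

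## 8 Conclusion

Up to constant factors, three kinds of summary have the same hereditary size: ordinary $\varepsilon$-nets, unbiased approximations with constant relative error, and exposure-fair $\varepsilon$-nets measured by expected size. Any future improvement to the hereditary net bound of a class of ranges therefore carries over to the other two.

The constants in our construction are large, and we have not evaluated it experimentally. Two questions remain open. Can the size in Theorem 9 be bounded in every outcome when the range count is unknown? Can $q$ independent exact answers be supported with $O((q+\Lambda)/\varepsilon)$ entries, rather than $O(q\Lambda/\varepsilon)$?
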